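# When Do Adaptive Networks Outperform the Centralized Solution? The Role of the Longest Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sayed showed that, for a fixed combination policy and vanishing step-sizes, every agent of a consensus or diffusion network attains the steady-state error of a centralized stochastic-gradient recursion. This work asks which topologies can do *better*, and by how much, when the policy is chosen together with the step-size. For quadratic costs, the answer is governed by the length $c$ of the longest cycle. Trees, and reversible policies on any topology, give no first-order gain. On every other topology, all agents can outperform the centralized recursion simultaneously by an unbounded factor. The largest factor is of order $(\ln\kappa)^{1-2/c}$ for large condition number $\kappa$, with absolute constants. For a fixed topology it is of order $M^{1-2/c}$ in the dimension $M$. The gain persists when the fusion center optimizes its own weights and step-size.

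## I. INTRODUCTION

Chen and Sayed [1] determined the steady-state performance of networks that learn with constant step-sizes. To first order, all agents have the same mean-square error (MSE). It equals the MSE of a centralized recursion whose weights are set by the Perron eigenvector of the combination policy. Since any positive Perron eigenvector can be realized on any connected topology, they concluded that all topologies can be made to match the centralized solution.

That analysis fixes the policy and then lets the step-size vanish. It does not cover a designer who is given a small step-size and may then choose any policy. Three questions arise: (i) on which topologies can *all* agents outperform the centralized recursion? (ii) how large can the gain be? (iii) can the fusion center remove the gain by retuning its weights?

We answer these questions for quadratic costs. Section IV gives a non-asymptotic lower bound on the network error that holds for every policy, however slowly it mixes. It shows that a first-order gain requires information to circulate around a cycle. Section V constructs examples that attain the order of the bound on every topology that is not a tree. The exponent is $1-2/c$. Thus the best gain grows like $M^{1/3}$ for a triangle and like $M^{1/2}$ for a ring of four agents, while a star of any size gains nothing.

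**Notation.** Random quantities are in boldface, $\rho(\cdot)$ is the spectral radius, and $\mathrm j=\sqrt{-1}$. The symbol $\succeq$ denotes the positive semi-definite order, and $\operatorname{Re}B=(B+B^*)/2$. A matrix $B$ is *$\alpha$-sectorial* if $\langle x,Bx\rangle$ lies in

$$\mathbb S_\alpha=\{z:|\arg z|\le\alpha\pi/2\}\cup\{0\}$$

for all complex $x$. For $\alpha<1$, this property is preserved by sums, congruences and inversion.

## II. DISTRIBUTED AND CENTRALIZED STRATEGIES

### A. Consensus and Diffusion

Each of $N\ge2$ agents updates a vector in $\mathbb R^M$, with step-size $\mu_k>0$, according to

$$
\begin{aligned}
\boldsymbol\phi_{k,i-1}&=\textstyle\sum_l a_{1,lk}\boldsymbol w_{l,i-1},\\
\boldsymbol\psi_{k,i}&=\textstyle\sum_l a_{0,lk}\boldsymbol\phi_{l,i-1}-\mu_k\hat{\boldsymbol s}_{k,i}(\boldsymbol\phi_{k,i-1}),\\
\boldsymbol w_{k,i}&=\textstyle\sum_l a_{2,lk}\boldsymbol\psi_{l,i}.
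\end{aligned}\tag{1}
$$

One of $A_0,A_1,A_2$ equals the policy $A$ and the other two equal $I$. The choices $A_0=A$, $A_1=A$ and $A_2=A$ give consensus, combine-then-adapt (CTA) diffusion and adapt-then-combine (ATC) diffusion. All results below apply to all three.

The topology is a strongly connected directed graph, with an undirected edge counted as two links. We require $a_{lk}=0$ unless $l=k$ or $l\to k$ is a link. Let $c$ be the length of the longest simple directed cycle, and set

$$\alpha\triangleq1-2/c.\tag{2}$$

Then $c=2$ exactly when the topology is an undirected tree.

### B. Review of the Centralized Benchmark

A fusion center with nonnegative weights $b=\mathrm{col}\{b_k\}$, into which its step-size is absorbed, runs

$$\boldsymbol w_{\mathrm{cent},i}=\boldsymbol w_{\mathrm{cent},i-1}-\sum_k b_k\hat{\boldsymbol s}_{k,i}(\boldsymbol w_{\mathrm{cent},i-1}).\tag{3}$$

As in [1], [3], "centralized" refers to (3). An unrestricted fusion center could simply simulate the network.

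Let $H_k$ be the Hessian at agent $k$ and $\mathcal R_v$ the joint covariance of the gradient noises. Write

$$H_b=\sum_kb_kH_k,\qquad R_b=(b^T\otimes I)\mathcal R_v(b\otimes I).$$

The weights associated with the network are $p_k=\mu_k\theta_k$, where $A\theta=\theta$ and $\mathbb 1^T\theta=1$. For gradient updates, a stationary minimizer and fixed $A$, Theorems 1 and 2 of [1] show that each agent, and (3) with $b=p$, has steady-state MSE

$$\tfrac12\operatorname{Tr}(H_p^{-1}R_p)+o(\mu_{\max}).\tag{4}$$

The remainder is not asserted to be uniform in $A$. The convergence rates also agree to first order [2].

### C. Relation to Prior Work

Zhao and Sayed [3] showed that diffusion with optimized weights can outperform uniformly weighted centralized least-mean-squares (LMS) filters. By (4), that gain disappears once the fusion center uses the same weights.

Versini, Mangold and Dieuleveut [4] gave precise stationary expansions for a fixed symmetric policy, in which topology enters the variance only at higher order. Takezawa, Koloskova and Stich [5] sharpened upper bounds by using the whole spectrum of the policy. Nassif *et al.* [6] studied policies $I-\mu\eta L$ with a symmetric Laplacian $L$. Our examples use this scaling with a nonsymmetric $L$. We know of no earlier determination of the largest gain over (3).

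Several ideas come from elsewhere. Sector bounds for the eigenvalues of stochastic matrices are due to Dmitriev and Dynkin [8], and the role of the longest cycle to Kellogg and Stephens [9]. Deriving a sector condition from a cycle decomposition, as in Lemma 1, is standard [10].

Lemma 2 is a finite-dimensional relative of classical theorems on sectorial compact operators [13], and we prove it by a Bernstein–Walsh argument. Lemma 3 is a quantitative relative of Kato's theorem on fractional powers below $1/2$ [11]. The graded scaling in our examples follows the idea of McIntosh's counterexample at the power $1/2$ [12]. We prove all of these lemmas in the form needed here.

## III. MODELING ASSUMPTIONS

**Assumption 1 (Network).** The policy $A$ is left-stochastic and primitive.

The policy is *reversible* if $a_{lk}\theta_k=a_{kl}\theta_l$ for all $k,l$.

**Assumption 2 (Quadratic costs).** The update vectors and the minimizer satisfy

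$$\hat{\boldsymbol s}_{k,i}(w)=H_k(w-\boldsymbol w^o_{i-1})+\boldsymbol v_{k,i},\qquad \boldsymbol w^o_i=\boldsymbol w^o_{i-1}+\boldsymbol q_i,\tag{5}$$

where $H_k\succeq0$ and $\sum_kH_k\succ0$. The sequences $\boldsymbol v_i=\mathrm{col}\{\boldsymbol v_{k,i}\}$ and $\boldsymbol q_i$ are independent of each other, i.i.d. in time and zero-mean, with covariances $\mathcal R_v$ and $Q$. Initial values are deterministic.

The stationary case is $Q=0$. Otherwise (5) is the usual random-walk tracking model [7]. We measure the step-size and the conditioning by

$$\nu\triangleq\max_k\mu_k\|H_k\|,\qquad\kappa\triangleq\nu/\lambda_{\min}(H_p)\ge1.\tag{6}$$

Let $\mathcal A_m=A_m\otimes I$, $\mathcal M=\mathrm{diag}\{\mu_kI\}$ and $\mathcal G=\mathrm{diag}\{\mu_kH_k\}$. The stacked errors $\tilde{\boldsymbol w}_{k,i}=\boldsymbol w_i^o-\boldsymbol w_{k,i}$ obey

$$
\begin{gathered}
\tilde{\boldsymbol w}_i=\mathcal T\tilde{\boldsymbol w}_{i-1}+\boldsymbol e_i,\\
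\mathcal T=\mathcal A_2^T(\mathcal A_0^T-\mathcal G)\mathcal A_1^T,\qquad
\boldsymbol e_i=\mathcal A_2^T\mathcal M\boldsymbol v_i+\mathbb 1\otimes\boldsymbol q_i.
\end{gathered}\tag{7}
$$

**Assumption 3 (Stability).** We have $\nu<1$ and $\rho(\mathcal T)<1$.

The limits $\mathrm{MSE}_k=\lim_i\mathbb E\|\tilde{\boldsymbol w}_{k,i}\|^2$ then exist. When (3) is stable, its error is

$$\mathrm{MSE}_{\rm cent}(b)=\operatorname{Tr}[(2H_b-H_b^2)^{-1}(R_b+Q)].$$

Its first-order value $\mathrm{MSE}^o(b)\triangleq\frac12\operatorname{Tr}[H_b^{-1}(R_b+Q)]$ satisfies

$$\mathrm{MSE}^o(b)\le\mathrm{MSE}_{\rm cent}(b)\le\frac{\mathrm{MSE}^o(b)}{1-\|H_b\|/2}.\tag{8}$$

## IV. PERFORMANCE LIMITS FOR ARBITRARY POLICIES

### A. Main Result

**Theorem 1 (Limit on the gain).** Under Assumptions 1–3,

$$\max_k\mathrm{MSE}_k\ \ge\ \sum_k\theta_k\mathrm{MSE}_k\ \ge\ \frac{1-\nu}{\Gamma}\,\mathrm{MSE}^o(p),\tag{9}$$

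where $\Gamma=1$ if $A$ is reversible, and otherwise

$$\Gamma=19\,\big(\min\{NM,\ 3+\ln\kappa\}\big)^{1-2/c}.\tag{10}$$

*Proof.* See Appendix A. The argument has three steps.

1. A change of variables turns $I-\mathcal T$ into an $\alpha$-sectorial matrix $B$.
2. The centralized error is bounded by a quadratic form of $\operatorname{Re}B^{-1}$.
3. Two estimates for sectorial matrices, proved in Appendix B, compare this form with the Gramian that determines the network error. ∎

*Remark.* Enlarging the covariance of $\boldsymbol e_i$ cannot decrease any error covariance. Hence (9) also holds, with lower limits, for stationary LMS estimation. There the gradient noise is a martingale difference whose conditional covariance dominates $\mathcal R_v$ [1, Example 1].

### B. Cases Without Gain

**Example 1 (Reversible policies and trees).** Symmetric policies and the Hastings rule used in [1] are reversible. So is every policy on a tree, by Lemma 1 below. By (8) and (9), their gain is at most $1+O(\nu)$, uniformly over policies and data.

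**Example 2 (Identical Hessians).** If $H_k\equiv H$, then $\max_k\mathrm{MSE}_k\ge\mathrm{MSE}^o(p)$ for every policy. To see this, let $\bar{\boldsymbol x}_i=\sum_k\theta_k\tilde{\boldsymbol w}_{k,i}$. By (7),

$$\bar{\boldsymbol x}_i=\bar{\boldsymbol x}_{i-1}-H_p\hat{\boldsymbol x}_{i-1}+\sum_kp_k\boldsymbol v_{k,i}+\boldsymbol q_i,$$

where $\hat{\boldsymbol x}_i=(p^TA_1^T\otimes I)\tilde{\boldsymbol w}_i/\mathbb 1^Tp$. Equating $H_p^{-1}$-weighted second moments in steady state gives

$$\mathbb E\,\bar{\boldsymbol x}^T\hat{\boldsymbol x}=\tfrac12\mathbb E\,\hat{\boldsymbol x}^TH_p\hat{\boldsymbol x}+\mathrm{MSE}^o(p).$$

Both vectors are convex combinations of the agents' errors, so the left side is at most $\max_k\mathrm{MSE}_k$.

A first-order gain at all agents therefore requires both a non-reversible policy and unequal Hessians.

## V. BENEFITS OF CIRCULATION

### A. Outperforming the Tuned Fusion Center

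**Theorem 2 (Achievable gain).** There is an absolute constant $C_0\ge1$ with the following property. Take any topology with $c\ge3$, and integers $n\ge1$ and $M\ge2n+1$. There exist Hessians $H_k$, spatially independent Gaussian noises, and matrices $L$ and $Q_0$ such that the following holds for all sufficiently small $\mu$.

The network with $\mu_k\equiv\mu$ and the doubly-stochastic policy $A=I-\mu L^T$ satisfies Assumptions 1–3, has $\kappa\le(N2^n)^{C_0}$, and achieves

$$\mathrm{MSE}_{\rm cent}(b)\ \ge\ \frac{(n+1)^{1-2/c}}{34}\,\max_k\mathrm{MSE}_k\tag{11}$$

in both of these settings:

- **(a) Estimation:** $Q=0$, and $b$ is any weight vector with $\rho(I-H_b)\le\rho(\mathcal T)$.
- **(b) Tracking:** $Q=\mu^2Q_0$, and $b$ is any weight vector for which (3) is stable.

The choice $b=p$ qualifies in both settings. Moreover, $\|\mathcal T\|=\rho(\mathcal T)$.

*Proof.* See Appendix C. The idea is to give the parameter a slow part and a fast part. Each agent measures the fast part against a different linear image of the slow part. Passing estimates in one direction around the longest cycle then gives the slow part a nonsymmetric effective Hessian, which we design to be triangular. ∎

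The identity $\|\mathcal T\|=\rho(\mathcal T)$ shows that the gain in (a) does not hide a long transient. There is no conflict with (4), since $A$ depends on $\mu$.

For a given topology, let $\Gamma^\star(M,\bar\kappa)$ be the supremum of $\mathrm{MSE}_{\rm cent}(p)/\max_k\mathrm{MSE}_k$. The supremum is over all policies, step-sizes and data in dimension $M$ with $\kappa\le\bar\kappa$, $\nu\le1/2$ and nonzero error.

**Corollary 1 (Order of the largest gain).** There are absolute constants $C_1,C_2>0$ such that, for $c\ge3$, $M\ge3$ and $\bar\kappa\ge N^{2C_0}$,

$$C_1\min\{M,\ln\bar\kappa\}^{1-2/c}\le\Gamma^\star(M,\bar\kappa)\le C_2\min\{NM,\ln\bar\kappa\}^{1-2/c}.\tag{12}$$

*Proof.* The upper bound follows from (8)–(10). For the lower bound, apply Theorem 2 with $n=\min\{\lfloor(M-1)/2\rfloor,\lfloor(\log_2\bar\kappa)/(2C_0)\rfloor\}$. ∎

The two sides agree up to an absolute factor when $M\ge\ln\bar\kappa$. For a fixed topology they have the same order throughout the stated range.

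**Example 3 (Three agents).** The constant in (11) is conservative, and a gain already occurs in small dimension. For a triangle, take

$$E=\begin{bmatrix}1&0&0\\-\frac12&1&0\\ \frac34&-\frac12&1\end{bmatrix},\qquad g=\sqrt{\tfrac27}\,\mathbb 1,\qquad u\propto\mathrm{col}\{2,3,2\}.$$

Then $F=E-gg^T$ satisfies $Fu=F^Tu=0$. On the vectors $\mathrm{col}\{1,0,-1\}$ and $\mathrm{col}\{0,1,0\}$, its form has matrix

$$\begin{bmatrix}5/4&1/2\\-1/2&5/7\end{bmatrix}.$$

The squared tangent of its sector angle is $7/25<1/3$, so $F$ is $\frac13$-sectorial.

Use these matrices in Appendix C, with a large ratio between successive entries of $D$ and with $\delta$ small. The constant $1/2$ in (26) then approaches $1$. With $M=7$, all three agents achieve a gain arbitrarily close to $1/\|g\|^2=7/6$.

### B. Convergence Rate

The same exponent governs the asymptotic convergence rate.

**Theorem 3 (Gain in rate).**

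(a) Under Assumptions 1–3,

$$1-\rho(\mathcal T)\le\frac{\Gamma'}{1-\nu}\,\lambda_{\min}(H_p),\tag{13}$$

where $\Gamma'=1$ if $A$ is reversible and $\Gamma'=17(NM)^\alpha$ otherwise.

(b) If $c\ge3$ and $M\ge4n$, there is a network with $Q=0$ and arbitrarily small $\nu$ for which

$$1-\rho(\mathcal T)\ge\tfrac1{16}(n+1)^\alpha\lambda_{\min}(H_p).$$

For the same network, every $b$ with $\rho(I-H_b)\le\rho(\mathcal T)$ satisfies

$$\mathrm{MSE}_{\rm cent}(b)\ge\tfrac1{544}(n+1)^{2\alpha}\max_k\mathrm{MSE}_k.$$

*Proof.* See Appendix D. ∎

Adaptive algorithms are often compared at equal asymptotic rate instead of equal weights. Let $Q=0$ and $t=\Gamma'/(1-\nu)$, and suppose $t\nu\le1$. By (13) and (8), the recursion with $b=tp$ is at least as fast as the network and has error at most $2t\,\mathrm{MSE}^o(p)$. Theorems 1 and 3(b) thus show that, under this convention, the largest small-step gain on a fixed topology is of order $M^{2-4/c}$.

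## VI. CONCLUSION

All connected topologies can match the centralized recursion, but they differ in how far they can surpass it. The difference is measured by the longest cycle, through the exponent $1-2/c$. Since the gain at equal weights is at most logarithmic in the condition number, the benchmark of [1] remains a good guide for moderately conditioned problems, whatever the policy.

Three matters are not settled here. The results concern quadratic costs. The noise covariances in the examples are not proportional to the Hessians, as they would be in the standard LMS model. Finally, we do not know whether the factor $N$ in (12) is needed when $M<\ln\bar\kappa$.

## APPENDIX A: PROOF OF THEOREM 1

In this appendix, network vectors carry the inner product $\langle x,y\rangle=\sum_k\theta_kx_k^*y_k$, and norms and adjoints refer to it. Let $J=\mathbb 1\otimes I_M$, so that $J^*x=\sum_k\theta_kx_k$. Let $\mathcal L=I-A^T\otimes I$. Then $\mathcal LJ=\mathcal L^*J=0$, and $\mathcal G$ is self-adjoint.

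### A. The sector determined by the topology

**Lemma 1 (Cycles and sectors).** The matrix $\mathcal L$ is $\alpha$-sectorial. It is self-adjoint exactly when $A$ is reversible, which is always the case if $c=2$.

*Proof.* We have

$$\langle x,\mathcal Lx\rangle=\sum_{k,l}\theta_ka_{lk}\,x_k^*(x_k-x_l).$$

Place the flow $\theta_ka_{lk}$ on $l\to k$, including self-loops. Inflow and outflow at $k$ both equal $\theta_k$. The flow is therefore a nonnegative combination of simple cycles, and self-loops contribute nothing to the sum.

A cycle $k_1\to\dots\to k_m\to k_1$ contributes $\sum_rx_{k_r}^*(x_{k_r}-x_{k_{r-1}})$. By the discrete Fourier transform, this is a nonnegative combination of the numbers $1-e^{-2\pi\mathrm jr/m}$, $1\le r<m$. Their arguments are $\pi/2-\pi r/m$, so they lie in $\mathbb S_\alpha$ because $m\le c$.

Self-adjointness is the identity $\theta_ka_{lk}=\theta_la_{kl}$. It holds when $c=2$, since the form is then real. ∎

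### B. A common form for the three strategies

If $\tilde{\boldsymbol w}_i$ obeys the CTA recursion, then $(A^T\otimes I)\tilde{\boldsymbol w}_i$ obeys the ATC recursion. By Jensen's inequality, $A^T\otimes I$ is a contraction. The two transition matrices also have the same eigenvalues. It therefore suffices to treat consensus and ATC.

Let $S=I$ for consensus and $S=(I-\mathcal G)^{1/2}$ for ATC. In both cases $\boldsymbol y_i=S\tilde{\boldsymbol w}_i$ satisfies $\|\boldsymbol y_i\|\le\|\tilde{\boldsymbol w}_i\|$ and

$$\boldsymbol y_i=(I-B)\boldsymbol y_{i-1}+S\boldsymbol e_i,\qquad B=\mathcal G+S\mathcal LS.\tag{14}$$

The matrix $B$ is $\alpha$-sectorial by Lemma 1, and invertible by stability.

Set $V=S^{-1}J$ and $\hat H=V^*\mathcal GV$. For consensus, $\hat H=H_p$ and $V^*V=I$. For ATC, $\hat H=\sum_kp_kH_k(I-\mu_kH_k)^{-1}$ and $V^*V=I+\hat H$. In both cases,

$$H_p\preceq\hat H\preceq H_p/(1-\nu).$$

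The matrix $W=V\hat H^{-1/2}$ consequently satisfies

$$BW=B^*W=\mathcal GW,\qquad W^*BW=I,\tag{15}$$

$$\frac{1-\nu}{\lambda_{\min}(H_p)}\le\|W\|^2\le\frac{2\kappa}{\nu},\qquad\|B^*W\|^2\le\nu.\tag{16}$$

The last inequality uses $\mathcal G^2\preceq\nu\mathcal G$.

Given $f$, put $x=B^{-1}f$ and $u=W^*f$. By (15),

$$0\le\operatorname{Re}\langle x-Wu,B(x-Wu)\rangle=\operatorname{Re}\langle f,B^{-1}f\rangle-\|u\|^2.$$

Hence

$$WW^*\preceq\operatorname{Re}B^{-1}.\tag{17}$$

### C. Relating the MSE to a Gramian

Let $X=\sum_{m\ge0}(I-B^*)^m(I-B)^m$. By (14),

$$\sum_k\theta_k\mathrm{MSE}_k\ge\mathbb E\langle S\boldsymbol e_i,XS\boldsymbol e_i\rangle.$$

The vector $V^*S\boldsymbol e_i=J^*\boldsymbol e_i=\sum_kp_k\boldsymbol v_{k,i}+\boldsymbol q_i$ has covariance $R_p+Q$. Therefore

$$\mathbb E\|W^*S\boldsymbol e_i\|^2=\operatorname{Tr}[\hat H^{-1}(R_p+Q)]\ge2(1-\nu)\mathrm{MSE}^o(p).$$

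It remains to prove $WW^*\preceq2\Gamma X$, or equivalently

$$\|X^{-1/2}W\|^2\le2\Gamma.\tag{18}$$

If $A$ is reversible, then $B=B^*$ and $X=(2B-B^2)^{-1}\succeq\frac12B^{-1}$. Thus (17) gives (18) with $\Gamma=1$.

### D. Non-reversible policies

Now $c\ge3$, so $1/3\le\alpha<1$. The Lyapunov equation for $X$ reads $XB+B^*X=I+B^*XB$. Hence $\operatorname{Re}(XB)\succeq\frac12I$, and

$$\|B^{-1}X^{-1}\|\le2.\tag{19}$$

The matrix $Z=X^{-1/2}B^{-1}X^{-1/2}$ is $\alpha$-sectorial. By (19) and (17),

$$\|X^{1/2}ZX^{-1/2}\|\le2,\qquad X^{-1/2}WW^*X^{-1/2}\preceq\operatorname{Re}Z.\tag{20}$$

In particular $\rho(Z)\le2$, and Lemma 2 gives

$$\|X^{-1/2}W\|^2\le\|Z\|\le34(NM)^\alpha.$$

For the bound in $\kappa$, let $P_-$, $P_0$ and $P_+$ be the spectral projections of $X$ onto $(0,1/\nu)$, $[1/\nu,2\kappa/\nu]$ and $(2\kappa/\nu,\infty)$. By (16) and (19),

$$\|P_+X^{-1/2}W\|^2\le\frac{\nu}{2\kappa}\|W\|^2\le1,$$

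$$\|P_-X^{-1/2}W\|^2\le\frac1\nu\|X^{-1}W\|^2=\frac1\nu\|(B^{-1}X^{-1})^*B^*W\|^2\le4.$$

On the range of $P_0$, the matrix $X$ has condition number at most $2\kappa$. The compression $P_0ZP_0$ is $\alpha$-sectorial and inherits the first bound in (20). Lemma 3 gives

$$\|P_0X^{-1/2}W\|^2\le\|P_0ZP_0\|\le33(3+\ln\kappa)^\alpha.$$

Adding the three terms yields $\|X^{-1/2}W\|^2\le38(3+\ln\kappa)^\alpha$. This proves (18). ∎

## APPENDIX B: TWO ESTIMATES FOR SECTORIAL MATRICES

Throughout this appendix, $1/3\le\alpha<1$.

**Lemma 2 (Dependence on dimension).** An invertible $\alpha$-sectorial matrix $Z$ of size $d$ satisfies $\|Z\|\le17d^\alpha\rho(Z)$.

*Proof.* Scale so that $\rho(Z)=1$, and let $s=(2d+1)^{-\alpha}$. The eigenvalues $a_1,\dots,a_d$ of $Z^{-1}+sI$, listed with multiplicity, lie in the interior of $\mathbb S_\alpha$ and satisfy $|a_m|\ge1$. For unit vectors $x,y$, define

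$$h(z)=\langle x,(Z^{-1}+sI-zI)^{-1}y\rangle,\qquad
\Lambda(z)=\prod_{m=1}^d\frac{z^{1/\alpha}-a_m^{1/\alpha}}{z^{1/\alpha}+\overline{a_m^{1/\alpha}}}.$$

The numerical range of $Z^{-1}+sI$ lies in $s+\mathbb S_\alpha$. This set is at distance $s\sin(\alpha\pi/2)\ge s/2$ from the boundary of $\mathbb S_\alpha$. On that boundary we therefore have $|h|\le2/s$, and also $|\Lambda|=1$.

The zeros of $\Lambda$ cancel the poles of $h$. Thus $h\Lambda$ is analytic inside the sector, continuous on it, and tends to zero at infinity. By the maximum principle, $|h(s)\Lambda(s)|\le2/s$.

Since $s^{1/\alpha}=1/(2d+1)$, each factor of $\Lambda(s)$ has modulus at least $d/(d+1)$. Hence $|\Lambda(s)|\ge1/e$, and

$$|\langle x,Zy\rangle|=|h(s)|\le2e(2d+1)^\alpha\le17d^\alpha.\qquad∎$$

**Lemma 3 (Dependence on conditioning).** Let $Z$ be $\alpha$-sectorial, and let $X\succ0$ have condition number at most $K$. If $\|X^{1/2}ZX^{-1/2}\|\le2$, then $\|Z\|\le33(2+\ln K)^\alpha$.

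*Proof.* For a unit vector $x$, the function $\varphi(z)=4+\langle x,X^zZX^{-z}x\rangle$ is bounded and analytic on the strip $0\le\operatorname{Re}z\le1/2$.

On the left edge, its values lie in $4+\mathbb S_\alpha$. On the right edge, they lie in the disc of center $4$ and radius $2$. Both sets are contained in $\mathbb S_\alpha\cap\{w:\operatorname{Re}w\ge2\}$, which is an intersection of three half-planes. By the maximum principle for bounded harmonic functions, $\varphi$ takes values in this set throughout the strip.

Thus $\psi=(\varphi/6)^{1/\alpha}$ has nonnegative real part, and $|\psi|\le1$ on the right edge. The bounded harmonic function $\operatorname{Re}\frac1{1+\psi}$ is nonnegative on the left edge and at least $1/2$ on the right edge. It is therefore at least $\operatorname{Re}z$ everywhere. For $0<t\le1/2$, this gives $|\psi(t)|\le|1+\psi(t)|\le1/t$. Since $\operatorname{Re}\varphi\ge2$,

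$$|\varphi(t)-4|\le|\varphi(t)|\le6t^{-\alpha}.$$

The norm of a matrix is at most twice its numerical radius. Hence $\|X^tZX^{-t}\|\le12t^{-\alpha}$, and $\|Z\|\le12K^tt^{-\alpha}$. Take $t=1/(2+\ln K)$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Norms are now Euclidean. Call a quantity *tame* if its norm is at most $(N2^n)^C$ for an absolute constant $C$. Write $O^*(t)$ for $t$ times a tame quantity. We will choose parameters $\delta,\epsilon,\lambda\in(0,1]$ in this order, each a fixed negative power of $N2^n$. This bookkeeping is needed only for the bound on $\kappa$.

### A. A triangular matrix close to a singular sectorial matrix

**Lemma 4 (Effective Hessian).** There exist a real $\alpha$-sectorial $n\times n$ matrix $F$, a real unit vector $u$ and a real vector $g$ such that

$$Fu=F^Tu=0,\qquad g^Tu>0,\qquad\|g\|^2\le16(n+1)^{-\alpha}.$$

Moreover, $E=F+gg^T$ is lower triangular, its diagonal entries exceed $1$, and $\|E\|\le10$.

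*Proof.* Let $E_0$ be the $n\times n$ Toeplitz matrix with symbol $(1-e^{\mathrm j\omega})^\alpha$. It is real and lower triangular, with unit diagonal. It is a compression of multiplication by its symbol, so it is $\alpha$-sectorial and $\|E_0\|\le2$.

Take $u_m\propto\sin(\pi m/(n+1))$, and let $\hat u(\omega)=\sum_mu_me^{\mathrm jm\omega}$. Parseval's identity and Jensen's inequality bound both $\|E_0u\|^2$ and $\|E_0^Tu\|^2$ by

$$\int_0^{2\pi}|1-e^{\mathrm j\omega}|^{2\alpha}|\hat u|^2\frac{d\omega}{2\pi}
\le\Big(\int_0^{2\pi}|1-e^{\mathrm j\omega}|^{2}|\hat u|^2\frac{d\omega}{2\pi}\Big)^\alpha
=\Big(2\sin\frac{\pi}{2n+2}\Big)^{2\alpha}\le\beta^2,$$

where $\beta=(\pi/(n+1))^\alpha$.

Let $P=I-uu^T$. The matrix

$$\Delta=E_0-PE_0P=uu^TE_0+PE_0uu^T$$

has Frobenius norm at most $\sqrt2\beta$. Let $\Delta_s$ be the symmetric matrix that agrees with $\Delta$ on and above the diagonal. Then $\|\Delta_s\|\le2\beta$, so $S_0=\Delta_s+3\beta I$ satisfies $\beta I\preceq S_0\preceq5\beta I$. Define

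$$g=\frac{S_0u}{\sqrt{u^TS_0u}},\qquad F=PE_0P+(S_0-gg^T).$$

The term in parentheses is positive semi-definite and annihilates $u$. Hence $F$ is $\alpha$-sectorial and $Fu=F^Tu=0$. Also $g^Tu>0$ and $\|g\|^2\le5\beta\le16(n+1)^{-\alpha}$.

Finally, $E=PE_0P+S_0=E_0+(\Delta_s-\Delta)+3\beta I$. This matrix is lower triangular with diagonal $1+3\beta$, and its norm is at most $2+5\beta\le10$. ∎

Let $D=\mathrm{diag}\{41^{1-n},\dots,41^{-1},1\}$ and $f=Dg$. The $m$th subdiagonal of $D^{-1}ED$ has norm at most $10\cdot41^{-m}$. These bounds sum to at most $1/4$, so

$$\operatorname{Re}(D^{-1}ED)\succeq\tfrac34I.\tag{21}$$

### B. Realizing $F$ on the longest cycle

Label a longest cycle $1\to2\to\dots\to c\to1$. We construct real tame $n\times n$ matrices $Y_k$, with indices modulo $c$, such that

$$Y_ku=0,\qquad\sum_{k=1}^cY_k^T(Y_k-Y_{k-1})=F.\tag{22}$$

Let $\vartheta=\alpha\pi/2=\pi/2-\pi/c$, and let $F_s$ and $F_a$ be the symmetric and skew parts of $F$. Define

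$$\Phi=\frac1{c\sin(\pi/c)}\Big(\frac{F_s}{\cos\vartheta}-\mathrm j\frac{F_a}{\sin\vartheta}\Big).$$

This matrix is Hermitian and tame, and $\Phi u=0$. It is positive semi-definite because $F$ is $\alpha$-sectorial.

Put $Y=\Phi^{1/2}$, $\tau=e^{2\pi\mathrm j/c}$ and $Y_k=\frac12(\tau^kY+\overline{\tau^kY})$. Then $Y_ku=0$. Let $\ell=1-\bar\tau=2\sin(\pi/c)e^{\mathrm j\vartheta}$. Since $\sum_k\tau^{2k}=0$ for $c\ge3$, the sum in (22) equals

$$\tfrac c4(\ell\Phi+\overline{\ell\Phi})=F_s+F_a=F.$$

For agents outside the cycle, set $Y_k=0$.

### C. The policy and the data

Let $(L_0x)_k=x_k-x_{k-1}$ on the cycle and $(L_0x)_k=0$ elsewhere. Choose one simple cycle through each link, and let $L_1$ be the sum of the analogous matrices. Set

$$L=\delta L_0+\delta^2L_1.$$

Its row and column sums vanish. For small $\mu$, the policy $A=I-\mu L^T$ is doubly stochastic, primitive and supported on the topology. For real $x\perp\mathbb 1$,

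$$x^TLx\ge\frac{\delta^2}2\sum_{l\to k}(x_k-x_l)^2\ge\frac{\delta^2}{2N^2}\|x\|^2.\tag{23}$$

The second step applies the Cauchy–Schwarz inequality along a path from the smallest entry of $x$ to the largest.

Write $w=\mathrm{col}\{\xi,\eta,\zeta\}$, with $\xi,\eta\in\mathbb R^n$ and $\zeta\in\mathbb R^{M-2n}$. Let $U_k=\delta^{-1/2}Y_kD$, and define $H_k$ by

$$w^TH_kw=\|\eta-\epsilon\sqrt N\,U_k\xi\|^2+\epsilon^2(f^T\xi)^2+\lambda\|\zeta\|^2.\tag{24}$$

Let $\bar f=\mathrm{col}\{f,0,0\}$. Give the agents independent Gaussian noises with covariance $\epsilon^2\bar f\bar f^T$, and set $Q_0=\epsilon^2\bar f\bar f^T/N$. We treat both settings together by writing $Q=\chi\mu^2Q_0$ with $\chi\in\{0,1\}$.

For all three strategies, as $\mu\to0$,

$$\mathcal T=I-\mu\mathcal K+O(\mu^2),\qquad\operatorname{Cov}(\boldsymbol e_i)=\mu^2\epsilon^2\Omega+O(\mu^3),\tag{25}$$

where

$$\mathcal K=\mathrm{diag}\{H_k\}+L\otimes I,\qquad\Omega=(I+\chi\mathbb 1\mathbb 1^T/N)\otimes\bar f\bar f^T.$$

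The $\zeta$ coordinates are decoupled and noiseless. Let $K$ be the restriction of $\mathcal K$ to the remaining coordinates, and restrict $\Omega$ likewise.

### D. The limiting error covariance

Use the orthonormal coordinates consisting of $N^{-1/2}\sum_k\xi_k$, then $\mathrm{col}\{\eta_k\}$, and then the part of $\mathrm{col}\{\xi_k\}$ orthogonal to consensus. Group the last two together, and let $U=\mathrm{col}\{U_k\}$. By (24),

$$K=\begin{bmatrix}\epsilon^2K_{11}&\epsilon K_{21}^T\\ \epsilon K_{21}&K_{22}\end{bmatrix},\qquad K_{11}=U^TU+ff^T.$$

Up to $O^*(\epsilon)$, the blocks $K_{21}$ and $K_{22}$ equal

$$K_{21}^0=\mathrm{col}\{-U,0\},\qquad K_{22}^0=\mathrm{diag}\{(I+L)\otimes I,\ L_\perp\otimes I\},$$

where $L_\perp$ is the restriction of $L$ to $\mathbb 1^\perp$. The corresponding Schur complement is

$$K_{\rm eff}=K_{11}-(K_{21}^0)^T(K_{22}^0)^{-1}K_{21}^0=ff^T+U^T[L(I+L)^{-1}\otimes I]U.$$

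Since $\delta^{-1}L(I+L)^{-1}=L_0+O^*(\delta)$, relation (22) gives $K_{\rm eff}=DED+O^*(\delta)$. By (21), we can fix $\delta$ so that

$$\operatorname{Re}(D^{-2}K_{\rm eff})\succeq\tfrac12I.\tag{26}$$

Thus $\|D^{-1}x\|^2$ decays at exponential rate at least $41^{2-2n}$ along $\dot x=-K_{\rm eff}x$. The Lyapunov operator $\Pi\mapsto K_{\rm eff}\Pi+\Pi K_{\rm eff}^T$ therefore has a tame inverse. By (23), so do $K_{22}^0$ and its Lyapunov operator.

We solve $K\Pi+\Pi K^T=\epsilon^2\Omega$ with a symmetric matrix of the form

$$\Pi=\begin{bmatrix}\Pi_1&\epsilon\Pi_2^T\\ \epsilon\Pi_2&\epsilon^2\Pi_3\end{bmatrix}.$$

After powers of $\epsilon$ are cancelled, the equation becomes

$$
\begin{aligned}
2\operatorname{Re}(K_{11}\Pi_1+K_{21}^T\Pi_2)&=(1+\chi)ff^T,\\
K_{21}\Pi_1+K_{22}\Pi_2+\epsilon^2(\Pi_2K_{11}+\Pi_3K_{21})&=\epsilon\,\Omega_{21},\\
2\operatorname{Re}(K_{21}\Pi_2^T+K_{22}\Pi_3)&=\Omega_{22}.
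\end{aligned}
$$

At $\epsilon=0$, this linear system has a tame inverse. Indeed, for arbitrary right-hand sides, the second equation eliminates $\Pi_2$. The first then becomes a Lyapunov equation for $\Pi_1$ with matrix $K_{\rm eff}$, and the third becomes one for $\Pi_3$ with matrix $K_{22}^0$.

The coefficients and right-hand sides change by $O^*(\epsilon)$. By a Neumann series, the solution is within $O^*(\epsilon)$ of its value at zero, once $\epsilon$ is below a fixed negative power of $N2^n$.

At $\epsilon=0$, we have $K_{\rm eff}\Pi_1+\Pi_1K_{\rm eff}^T=(1+\chi)ff^T$, so $\Pi_1\succeq0$. Multiply by $D^{-2}$, take traces, and use (26):

$$\operatorname{Tr}\Pi_1\le(1+\chi)f^TD^{-2}f=(1+\chi)\|g\|^2.$$

In the original coordinates, the diagonal block of $\Pi$ belonging to any agent has trace $N^{-1}\operatorname{Tr}\Pi_1+O^*(\epsilon)$. By Lemma 4, we can fix $\epsilon$ so that, for both values of $\chi$, all these traces are strictly less than

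$$\frac{17(1+\chi)}{N(n+1)^\alpha}.\tag{27}$$

### E. Stability, rate and conditioning

Suppose a real vector $x=\mathrm{col}\{\xi_k,\eta_k\}$ satisfies $x^TKx\le1$. By (23), the differences $\xi_k-\xi_1$ and $\eta_k-\eta_1$ are tame. By (24), so are $(Y_k-Y_{k-1})D\xi_1$ and $g^TD\xi_1$. Then $ED\xi_1$ is tame by (22), and $\xi_1$ is tame by (21). Using (24) once more, $x$ is tame.

We can therefore fix $\lambda$, with tame reciprocal, such that $\operatorname{Re}K\succeq2\lambda I$. Restricting this inequality to consensus vectors, and including the $\zeta$ coordinates, gives

$$\lambda_{\min}\Big(N^{-1}\sum_kH_k\Big)=\lambda.$$

Hence $\kappa=\max_k\|H_k\|/\lambda$ is tame.

For small $\mu$, the $(\xi,\eta)$ block of $\mathcal T$ has norm at most $1-2\mu\lambda+O(\mu^2)$. Its $\zeta$ block is nonnegative, with all row and column sums equal to $1-\mu\lambda$. Thus

$$\|\mathcal T\|=\rho(\mathcal T)=\rho(I-H_p)=1-\mu\lambda.\tag{28}$$

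Substitute (25) into the discrete Lyapunov equation for (7) and divide by $\mu^2$. It follows that the steady-state covariance divided by $\mu$ tends to $\Pi$, extended by zero on the $\zeta$ coordinates. By (27), for small $\mu$,

$$\max_k\mathrm{MSE}_k\le\frac{17(1+\chi)\mu}{N(n+1)^\alpha}.\tag{29}$$

### F. A lower bound for every centralized recursion

Let $b$ make (3) stable, and put $\sigma=\sum_kb_k$. By (22) and (24), the vector $w_*=\mathrm{col}\{D^{-1}u,0,0\}$ satisfies

$$w_*^TH_bw_*=\sigma\epsilon^2(g^Tu)^2=\sigma\epsilon^2(\bar f^Tw_*)^2>0.\tag{30}$$

The Cauchy–Schwarz inequality gives $\epsilon^2\bar f^TH_b^{-1}\bar f\ge1/\sigma$. Hence, by (8),

$$\mathrm{MSE}_{\rm cent}(b)\ge\frac{\sum_kb_k^2+\chi\mu^2/N}{2\sigma}\ge\frac1{2N}\Big(\sigma+\frac{\chi\mu^2}\sigma\Big).\tag{31}$$

In setting (a), the $\zeta$ coordinates give $\rho(I-H_b)\ge1-\sigma\lambda$, so (28) forces $\sigma\ge\mu$. In setting (b), $\sigma+\mu^2/\sigma\ge2\mu$. In both cases,

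$$\mathrm{MSE}_{\rm cent}(b)\ge\frac{(1+\chi)\mu}{2N}.$$

Comparison with (29) proves (11). ∎

## APPENDIX D: PROOF OF THEOREM 3

*(a)* Use the notation of Appendix A. The eigenvalues of $\mathcal T$ are those of $I-B$, so $1-\rho(\mathcal T)\le1/\rho(B^{-1})$. We have $\|B^{-1}\|\le\Gamma'\rho(B^{-1})$, by self-adjointness in the reversible case and by Lemma 2 otherwise. Finally, (17) and (16) give

$$\|B^{-1}\|\ge\|W\|^2\ge\frac{1-\nu}{\lambda_{\min}(H_p)}.$$

These three inequalities prove (13).

*(b)* Take the direct sum of three blocks that share the policy of Appendix C:

1. the $(\xi,\eta)$ block of (24), with $\chi=0$;
2. a noiseless copy of that block, with $D=I$ and a parameter $\epsilon'$ in place of $\epsilon$;
3. $M-4n$ noiseless coordinates with unit Hessian.

Tameness is no longer required. The Schur complement $K'_{\rm eff}$ of the second block tends to $E$ as $\delta\to0$, and all eigenvalues of $E$ exceed $1$. Fix $\delta$ so that (26) holds and all eigenvalues of $K'_{\rm eff}$ have real part greater than $1$. Then fix $\epsilon$ as before, so that the first block is stable and satisfies (27).

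Let $K'$ be the analogue of $K$ for the second block. As $\epsilon'\to0$, we have $K'\to\mathrm{diag}\{0,K_{22}^0\}$, and block inversion gives

$$\epsilon'^2(K')^{-1}\to\mathrm{diag}\{(K'_{\rm eff})^{-1},0\}.$$

Thus $n$ eigenvalues of $K'$, divided by $\epsilon'^2$, tend to those of $K'_{\rm eff}$. The other eigenvalues tend to those of $K_{22}^0$, which have positive real parts.

For small $\epsilon'$, all eigenvalues of all three blocks therefore have real part greater than $\epsilon'^2$. For small $\mu$, it follows that $\rho(\mathcal T)\le1-\mu\epsilon'^2$ and that (29) holds.

Applying (30) to the second block gives

$$\lambda_{\min}(H_b)\le16\,\sigma\epsilon'^2(n+1)^{-\alpha}.$$

For $b=p$ we have $\sigma=\mu$, which proves the first claim. If $\rho(I-H_b)\le\rho(\mathcal T)$, then $\lambda_{\min}(H_b)\ge\mu\epsilon'^2$, and so $\sigma\ge\mu(n+1)^\alpha/16$. Substituting this into (31) and comparing with (29) proves the second claim. ∎
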